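# Can Auxiliary Variables Replace Large Batches in Contrastive Learning? A Global-Optimization Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Auxiliary variables turn the contrastive loss with infinitely many negatives into a decomposable loss. They are widely used as a substitute for large batches. We determine how far this substitution goes when the goal is a global minimum over an arbitrary class of encoders. The learner has a perfect solver for every loss that is a sum over anchors, in which each term sees one anchor, its positive, and its similarity scores with $B$ random negatives. At temperature $\tau$, with $2^r$ adaptive calls to this solver, the optimal worst-case excess loss is

$$\big(1/\tau-2\log B-\log r\big)_+$$

up to an additive $O(\log\lambda)$. Here $\lambda=1/\tau+\log(nd)$, for $n$ anchors in dimension $d$, and we assume $\lambda^7\lesssim r\lesssim\tau^4\min(n,d)$. The same formula gives the accuracy of the best decomposition with $r$ bits of auxiliary data. The upper bound comes from a higher-order version of the Gamma augmentation. We also construct explicit classes on which every such decomposable loss can be minimized in polynomial time, while approximately minimizing the contrastive loss is NP-hard. Finally, we show that the sum over anchors causes the barrier: a loss that multiplies $O(\tau^{-2}\varepsilon^{-2}\log n)$ anchor terms reaches expected excess $\varepsilon$ in one call. All results treat expectations over negatives as exact.

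## 1 Introduction

Contrastive learning (CL) trains an encoder to score each anchor higher with its positive than with negative samples [1, 2, 3]. The ideal loss contains, for every anchor, the logarithm of a normalizer that averages over all negatives. A minibatch gives a biased estimate of this logarithm and of its gradient, and the traditional remedy is a large batch.

Chen et al. [4] proposed a different remedy, decomposable contrastive learning (DeCL). They attach a Gamma-distributed auxiliary variable to each anchor. Given these variables, the loss is linear in the distribution of negatives, so a single negative yields an unbiased gradient. Training alternates between the auxiliary variables and the encoder, in the manner of expectation-maximization (EM). SogCLR [5], SCENT [6] and NeuCLIP [7] also replace batch size with auxiliary state. The available guarantees concern stationary points, or global minima when the scores are convex in the parameters.

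This leaves a basic question open. *Is contrastive learning as easy as decomposable learning?* Suppose that every small-batch loss could be minimized perfectly over our encoders, with no sampling noise and no bad local minima. Could some rule for updating the auxiliary variables then minimize the contrastive loss? If so, how much auxiliary data is one doubling of the batch worth?

We answer both questions for losses that are sums over anchors and see negatives through their scores. Our contributions are:

- We prove that $B$ negatives and $r$ bits of auxiliary data act through the product $B^2r$, whose critical value is $e^{1/\tau}$ (Theorem 2, for large enough $n$ and $d$). The positive half uses a new decomposition that contains DeCL as the case $B=1$.
- We prove that, in the worst case, choosing auxiliary variables adaptively is essentially no better than enumerating them. This holds even if they are real-valued and unlimited in number. For $B\le e^{(1/2-c)/\tau}$ and large enough $n$ and $d$, the number of rounds must be doubly exponential in $1/\tau$ (Corollary 3).
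- We obtain a separation with no black-box assumption: on explicit classes the decomposable problems are in P, while the contrastive problem is NP-hard to approximate (Theorem 4).
- We show that coupling logarithmically many anchors in each term removes the barrier, given an exact solver (Theorem 5).

## 2 The Price of Decomposing Contrastive Learning

### 2.1 Setup & Decomposable Losses

As in [4], there are $n$ anchors, each with one positive, and an infinite population of negatives. An encoder $h$ maps all inputs to the unit sphere of $\mathbb R^d$. We identify $h$ with the embeddings $a_i,a_i^+$ of the anchors and positives, together with the law $Q$ of the embedding $b$ of a random negative.

Write $\beta=1/\tau$ for the *inverse* temperature, and assume $\beta\ge4$. With $s(a,b)=e^{\beta\langle a,b\rangle}$, the contrastive loss is

$$\mathcal L(h)=\frac1n\sum_{i=1}^n\big[\log Z_i-\beta\langle a_i,a_i^+\rangle\big],\qquad Z_i=\mathbb E_{b\sim Q}\,s(a_i,b).\tag{1}$$

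Logarithms are natural, and $C$ denotes absolute constants that may change from line to line.

**Decomposability.** An objective is *$B$-decomposable* if it has the form

$$\Phi(h)=\frac1n\sum_{i=1}^n\mathbb E_{b_1,\dots,b_B\sim Q}\ \varphi_i\big(a_i,a_i^+,s(a_i,b_1),\dots,s(a_i,b_B)\big),\tag{2}$$

where the negatives are independent and the $\varphi_i$ are arbitrary bounded measurable functions.

The $\varphi_i$ may contain any frozen auxiliary data, such as per-sample weights, a network that predicts normalizers from $a_i$, or a queue of old embeddings. The one-directional InfoNCE, spectral [8] and sigmoid [9] losses with independent negatives have this form. So does the EM surrogate of DeCL,

$$\frac1n\sum_i\big[u_iZ_i-1-\log u_i-\beta\langle a_i,a_i^+\rangle\big].\tag{3}$$

It is $1$-decomposable, and its minimum over $u$ is $\mathcal L(h)$. The minimum is attained at $u_i=1/Z_i$, the mean of the Gamma variable in [4].

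**Augmentations.** An *$r$-bit augmentation with slack $\varepsilon$* is a family of at most $2^r$ objectives $\Phi_\omega$ of the form (2) such that

$$\mathcal L(h)\le\min_\omega\Phi_\omega(h)\le\mathcal L(h)+\varepsilon\quad\text{for every encoder }h.$$

Let $\mathcal S(B,r)$ be the infimum of the achievable slacks.

**Reductions.** Let $\mathcal H$ be a class of encoders on which all objectives (2) attain their minima. A *solver* takes such an objective and returns a global minimizer over $\mathcal H$.

A *reduction* does not know $\mathcal H$. It calls the solver at most $2^r$ times and outputs one of the answers $\hat h$. It may be adaptive and randomized, and it has unlimited time and memory. In particular, it can compute the exact normalizers of every encoder it has seen. EM on (3) with exact steps is one example. Define

$$\mathcal E(B,r)=\inf_{\text{reductions}}\ \sup_{\mathcal H,\ \text{solver}}\ \Big[\mathbb E\,\mathcal L(\hat h)-\inf_{\mathcal H}\mathcal L\Big].$$

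### 2.2 Higher-Order Decomposition

#### 2.2.1 The Overall Algorithm

Algorithm 1 tries every value of the auxiliary data. Its two ingredients, the objective $\Phi_u$ and the decoding of a string into a function $u$, are described next.

---

**Algorithm 1** Reduction with $B$ negatives and $r$ auxiliary bits

1. For each $\omega\in\{0,1\}^r$:
   - decode $\omega$ into a positive function $u_\omega$ on the sphere;
   - let $h_\omega$ be the solver's answer to the objective $\Phi_{u_\omega}$ in (5).
2. Return the $h_\omega$ with the smallest value $\Phi_{u_\omega}(h_\omega)$.

---

The same enumeration works for any augmentation with slack $\varepsilon$. For every $h\in\mathcal H$, its output satisfies

$$\mathcal L(\hat h)\le\min_\omega\Phi_\omega(h_\omega)\le\min_\omega\Phi_\omega(h)\le\mathcal L(h)+\varepsilon.$$

Hence $\mathcal E(B,r)\le\mathcal S(B,r)$.

#### 2.2.2 Decomposing the Loss with $B$ Negatives

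The surrogate (3) bounds $\log z$ by its tangent $z-1$, so it is accurate only when $u_i$ is close to $1/Z_i$. With $B$ negatives we can use a polynomial of degree $B$ instead, because $Z_i^j=\mathbb E\prod_{l\le j}s(a_i,b_l)$.

Let $k=\lceil B/2\rceil$, let $U_{k-1}$ be the Chebyshev polynomial of the second kind, and set

$$R_B(t)=\frac{(1-t)\,U_{k-1}(1-2t)^2}{k^2},\qquad P_B(z)=\int_1^z\frac{1-R_B(t)}{t}\,dt.\tag{4}$$

**Proposition 1.** *$P_B$ is a polynomial of degree at most $B$. It satisfies $P_B(z)\ge\log z$ for all $z>0$, with equality at $z=1$. Moreover,*

$$P_B(z)-\log z\le\log\Big(1+\frac{e}{B^2z}\Big)\qquad\text{for }0<z\le1.$$

For a positive function $u$ on the sphere, define the $B$-decomposable objective

$$\Phi_u(h)=\frac1n\sum_i\big[P_B\big(u(a_i)Z_i\big)-\log u(a_i)-\beta\langle a_i,a_i^+\rangle\big]\ \ge\ \mathcal L(h).\tag{5}$$

Since $P_1(z)=z-1$, this extends (3). The gap in (5) is bounded by a constant whenever $u(a_i)Z_i\in[B^{-2},1]$ for all $i$. Thus *$B$ negatives tolerate an error of a factor $B^2$ in the auxiliary variable.*

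It remains to describe a suitable $u$ with few bits. The normalizers range over $[e^{-\beta},e^\beta]$, an interval of ratio $e^{2\beta}$. In Appendix B we show that, for any embeddings, about $N$ weighted negatives bound every normalizer from above, with average overestimate about $e^\beta/N$. The string $\omega$ is a compressed list of these negatives.

#### 2.2.3 The Exchange Rate between Batch Size and Auxiliary Data

Our main theorem says that this construction is optimal, even among adaptive reductions.

**Theorem 2.** *Let $B,r\ge1$ be integers and $\lambda=\beta+\log(nd)$.*

*(a) If $r\ge C\lambda^7$, then*

$$\mathcal E(B,r)\le\mathcal S(B,r)\le\log\Big(1+\frac{C\lambda^2}{B^2}+\frac{C\lambda^9e^\beta}{B^2r}\Big).$$

*(b) If $\min(n,d)\ge33\beta^4r$, then*

$$\mathcal S(B,r)\ge\mathcal E(B,r)\ge\beta-\log(B^2r)-7\log\beta-14.$$

*Under both conditions, $\mathcal E(B,r)$ and $\mathcal S(B,r)$ equal $\big(\beta-\log(B^2r)\big)_+\pm O(\log\lambda)$.*

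Part (a) is proved in Appendix B and part (b) in Appendix C. Some lower bound on $n$ is needed in (b), since $O(n\log\beta)$ bits suffice to list all normalizers within a constant factor.

In the leading term, doubling the batch has the same effect as quadrupling the auxiliary data, or raising the number of solver calls to the fourth power. Substituting into Theorem 2 gives a threshold.

**Corollary 3.** *Fix $c\in(0,1/2)$. Let $\beta\to\infty$ with $n,d\ge e^\beta$ and $\log(nd)\le\beta^{O(1)}$.*

1. *If $B\ge e^{(1/2+c)\beta}$, then $\beta^{O(1)}$ auxiliary bits give slack and excess loss $o(1)$.*
2. *If $B\le e^{(1/2-c)\beta}$, then every reduction with at most $2^{\lfloor e^{c\beta}\rfloor}$ calls has worst-case excess loss at least $c\beta-O(\log\beta)$.*

**What goes wrong.** The hard class contains one good encoder. On average, it separates all but a $1/\beta$ fraction of the anchors from the negatives, and it does poorly on the rest. The class also contains many mediocre encoders, which confuse almost every anchor with some negatives.

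The contrastive loss prefers the good encoder, because the logarithm limits the cost of its few failures. A small-batch loss can imitate this only if it knows in advance which anchors to excuse. Exact auxiliary variables do not supply this knowledge, since they describe encoders that have already been found.

### 2.3 A Separation without Black Boxes

Theorem 2(b) hides the class from the learner. The obstacle remains when the class is given explicitly.

**Theorem 4.** *Given a Boolean formula $F$ with $m$ variables, and integers $B\ge1$ and $\beta\ge4$ in unary, one can construct in polynomial time a description of a finite class $\mathcal H_F$ with $n,d\le(mBβ)^C$ and the following properties.*

1. *Its encoders are indexed by vectors $x\in[0,1]^n$. On $\mathcal H_F$, every $B$-decomposable objective equals $\sum_cf_c(x_c)$ for polynomials $f_c$ of degree at most $B$. Given rational coefficients, any such sum can be minimized exactly over $\mathcal H_F$ in polynomial time.*
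2. *From any encoder in $\mathcal H_F$ with excess contrastive loss at most $\beta-C\log(mB\beta)$, one can decide in polynomial time whether $F$ is satisfiable.*

For $B$ polynomial in $m$, the gap is already a constant fraction of $\beta$ when $\beta$ is a large multiple of $\log m$. The proof is in Appendix D.

### 2.4 Coupling the Anchors

One might expect Theorem 2(b) to extend to all losses of a small batch. It does not.

Put the anchors in a uniformly random cyclic order. Let $T_1,\dots,T_n$ be the windows of $k\le n$ consecutive anchors. Give each anchor in a window one independent negative $b_i\sim Q$, and define

$$\Psi(h)=\frac1n\sum_{j=1}^n\mathbb E\prod_{i\in T_j}\frac{s(a_i,b_i)}{s(a_i,a_i^+)}.\tag{6}$$

Each term uses $k$ anchors and $k$ negatives, and there are no auxiliary variables.

**Theorem 5.** *Let $\mathcal H$ be any class, fixed before the order is drawn, and let $\hat h$ minimize $\Psi$ over $\mathcal H$. Then*

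$$\mathbb E\,\mathcal L(\hat h)-\inf_{\mathcal H}\mathcal L\le\beta\sqrt{8\log n/k}.$$

So $k\ge8\beta^2\varepsilon^{-2}\log n$ gives expected excess at most $\varepsilon$ in one call. In the setting of Corollary 3, this is exponentially smaller than the batch that sums over anchors require. The proof is in Appendix E.

## 3 Related Work

**DeCL and Its Relatives.** The decomposition (3) comes from [4]. The underlying variational formula goes back to optimized certainty equivalents [10]. SogCLR [5] finds approximate stationary points with small batches. SCENT [6] converges to a global minimum for convex scores. NeuCLIP [7] compresses the auxiliary variables into a network. Theorem 2 is consistent with these results. It addresses global minima without convexity, and it quantifies how far the auxiliary data can be compressed.

**Minibatch versus Full-Batch Losses.** Sampled softmax estimators are necessarily biased [11]. Cho et al. [12] compare minibatch and full-batch minimizers for unconstrained embeddings. Bias alone does not rule out a reduction, since (3) removes the bias and (6) does not try to estimate (1). Our lower bound covers all adaptive sequences of losses of the form (2).

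**Reductions and Hardness.** Convex functions of a confusion matrix can be minimized through a sequence of cost-sensitive problems [13]. The loss (1) is instead concave in the normalizers. Yan et al. [14] prove that finding local optima of triplet objectives is hard. Theorem 4 separates two kinds of loss on the same class, and so isolates the cost of non-decomposability.

**Techniques.** The quadratic gain from Chebyshev polynomials is familiar from approximate degree [15] and entropy estimation [16]. Lemma 8 is a logarithmic-measure variant of the Remez inequality, proved by the classical device of moving interpolation nodes [17]. Hiding a point from an optimization oracle is in the spirit of volume lower bounds [18]. Lemma 6 is guided by the role of the log-likelihood ratio in importance sampling [19], and its compression uses the sketches of [20]. Encoding NP witnesses with list-decodable codes follows [21]. The random windows in (6) resemble the one-sided amplification in [22].

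## 4 Conclusion

For losses that sum over anchors and see negatives through their scores, auxiliary variables replace negatives at a definite rate: $B^2r$ must reach about $e^{1/\tau}$. In the worst case, no update rule finds the right auxiliary data much faster than exhaustive search. Removing gradient bias therefore does not make contrastive learning equivalent to decomposable learning. The barrier comes from summing over anchors.

**Limitations.** The lower bounds use constructed classes, and Theorem 2(b) needs dimension at least $33\beta^4r$. They do not predict that DeCL fails on a particular network, or that large-batch SGD succeeds. They do not cover losses that inspect the identities or full embeddings of the sampled negatives. The upper bounds assume exact expectations and exact minimization. Sample estimates of (5) and (6) can have very large variance, so we do not propose them as practical training losses. The corresponding law under a variance constraint remains open.

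## A Proof of Proposition 1

Since $U_{k-1}(1)=k$, we have $R_B(0)=1$. Hence $P_B$ is a polynomial of degree $2k-1\le B$. By (4),

$$P_B(z)-\log z=\int_z^1R_B(t)\,\frac{dt}{t}.$$

This is nonnegative for all $z>0$, because $R_B\ge0$ on $[0,1]$ and $R_B\le0$ on $[1,\infty)$. It vanishes at $z=1$.

For $t=\sin^2\phi\in(0,1]$, the identity $\sin(2k\phi)=\sin(2\phi)\,U_{k-1}(\cos2\phi)$ gives

$$R_B(t)=\frac{\sin^2(2k\phi)}{4k^2\sin^2\phi}\le\min\Big(1,\frac1{B^2t}\Big).$$

Let $z\le1$ and $y=1/(B^2z)$. The integral is then at most $y$ if $y\le1$, and at most $1+\log y$ otherwise. In both cases it is at most $\log(1+ey)$. ∎

## B Proof of Theorem 2(a)

We use Chernoff's bound in the following form. A sum of independent $[0,1]$-valued variables with mean at least $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$.

Fix an encoder and a number $N\in[1,e^\beta]$. For a nonempty set $I\subseteq[n]$, define

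$$w_I(b)=\frac1{|I|}\sum_{i\in I}\frac{s(a_i,b)}{Z_i},\qquad Q_I(db)=w_I(b)\,Q(db),\qquad v_i(b)=\frac{s(a_i,b)}{Z_i\,w_I(b)}.$$

Then $Q_I$ is a probability measure, $w_I\in[e^{-2\beta},e^{2\beta}]$, and $v_i\le e^{4\beta}$. Also, $\mathbb E_{Q_I}v_i=1$ for every $i\in[n]$.

Put $t=Ne^{-\beta-1}$ and $\eta=1/(24\beta)$. Call $i\in I$ *covered* if

$$\mathbb E_{Q_I}\big[v_i\mathbf 1\{v_i\le N\}\big]\ge\tfrac12\qquad\text{or}\qquad Q_I(v_i\ge t)\ge\eta.\tag{7}$$

**Lemma 6.** *At least half of the anchors in $I$ are covered.*

*Proof.* Suppose that the set $J$ of uncovered anchors has $|J|>|I|/2$. Consider the joint law $\pi(i,db)=v_i(b)\,Q_I(db)/|I|$ with $i\in I$. Its marginals are uniform on $I$ and $Q_I$. The first condition in (7) fails on $J$, so the event $A=\{i\in J,\ v_i(b)>N\}$ has $\pi(A)>1/4$.

Draw $(i,b)$ and $(i',b')$ independently from $\pi(\cdot\mid A)$. Since $b$ and $b'$ have the same law, the terms $\log Z_i$ and $\log w_I$ cancel in

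$$\mathbb E\log v_i(b)-\mathbb E\log v_i(b')=\beta\,\mathbb E\langle a_i-\mathbb Ea_i,\ b-\mathbb Eb\rangle\le\beta.$$

The inequality is Cauchy–Schwarz, as a random unit vector has total variance at most one. Therefore

$$\mathbb E\log v_i(b')\ge\log N-\beta=\log t+1.$$

On the other hand, $b'$ is independent of $i\in J$, and its law is at most $4Q_I$. The second condition in (7) fails on $J$, so $\Pr(v_i(b')\ge t)\le4\eta$. Using $\log(v_i/t)\le5\beta+1$, we get

$$\mathbb E\log v_i(b')\le\log t+4\eta(5\beta+1)<\log t+1.$$

This is a contradiction. ∎

**Lemma 7.** *For each $N\in[1,e^\beta]$ there is a family of positive functions $u$, indexed by strings of at most $C_0N\lambda^7$ bits, such that every encoder has a member satisfying*

$$u(a_i)Z_i\le1\ \text{ for all }i,\qquad\frac1n\sum_i\frac1{u(a_i)Z_i}\le\frac{C\lambda^2e^\beta}{N}.$$

*Here $C_0$ is an absolute constant.*

*Proof.* **Sampling.** Set $I_1=[n]$, and let $I_{l+1}$ be the uncovered part of $I_l$. By Lemma 6, there are $\ell\le\log_2(2n)$ nonempty sets.

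For each $l$, draw $K=\lceil192\beta N\log(4n)\rceil$ independent points $b_{lj}\sim Q_{I_l}$. Define

$$\hat Z(a)=\sum_{l\le\ell}\frac1K\sum_{j\le K}\frac{s(a,b_{lj})}{w_{I_l}(b_{lj})}.$$

Each anchor $i$ is covered in some round. In that round, apply Chernoff's bound to $v_i\mathbf 1\{v_i\le N\}/N$ or to $\mathbf 1\{v_i\ge t\}$, according to the case in (7). The mean is at least $1/(2N)$ or $\eta$ respectively, and both are at least $1/(24\beta N)$. So, except with probability $1/(4n)$,

$$\frac{\hat Z(a_i)}{Z_i}\ge\min\Big(\frac14,\frac{t\eta}2\Big)=\frac{Ne^{-\beta}}{48e\beta}.\tag{8}$$

Also $\mathbb E\hat Z(a_i)=\ell Z_i$. By Markov's inequality, with probability at least $1/2$,

$$\frac1n\sum_i\frac{\hat Z(a_i)}{Z_i}\le2\ell.\tag{9}$$

Fix a sample for which (9) holds and (8) holds for all $i$.

**Compression.** Fix a four-wise independent family of $O(d^2)$ sign vectors $\xi\in\{\pm1\}^d$ [20]. For unit vectors $a,b$ and a uniform member $\xi$, the product $\langle a,\xi\rangle\langle b,\xi\rangle$ has mean $\langle a,b\rangle$ and second moment at most $3$. An average of $\lceil12\beta^2\rceil$ independent copies is thus within $1/\beta$ of $\langle a,b\rangle$ with probability at least $3/4$.

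For a given $b=b_{lj}$, the median of $O(\log 2n)$ such averages is therefore within $1/\beta$ at all $n$ anchors with positive probability. Fix sign vectors that achieve this. Store their indices, and the numbers $\langle b,\xi\rangle$ rounded to multiples of $1/(\beta\sqrt d)$. Since $|\langle a,\xi\rangle|\le\sqrt d$, rounding adds an error of at most $1/\beta$. Also store $\log w_{I_l}(b)$ rounded to an integer.

The total length is

$$O\big(\ell K\beta^2\log(2n)\log(\beta d)\big)=O(N\lambda^7)\ \text{bits}.$$

Substituting the stored estimates into $\hat Z$ gives a positive function $\tilde Z$ that depends only on the string. It satisfies $e^{-3}\le\tilde Z(a_i)/\hat Z(a_i)\le e^3$ for all $i$. Set

$$u(a)=\frac{Ne^{-\beta}}{48e^4\beta\,\tilde Z(a)}.$$

The two claims follow from (8) and (9). Strings not of this format are decoded as $u\equiv1$. ∎

To finish, take $N=\min\{e^\beta,\ r/(C_0\lambda^7)\}\ge1$ and use the objectives (5) for the family in Lemma 7. All of them are at least $\mathcal L$ on every encoder. For the member that suits a given $h$, Proposition 1 and Jensen's inequality give

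$$\Phi_u(h)-\mathcal L(h)\le\frac1n\sum_i\log\Big(1+\frac{e}{B^2u(a_i)Z_i}\Big)\le\log\Big(1+\frac{C\lambda^2e^\beta}{B^2N}\Big).$$

Substituting $N$ proves part (a). ∎

## C Proof of Theorem 2(b)

### C.1 A Polynomial Inequality in Measure

Markov's inequality for polynomials says that a polynomial which rises steeply near zero is large somewhere on $[0,1]$. We need more, because a loss could be large only on a set that the good encoder rarely meets. The next lemma shows that the set is substantial for the logarithmic measure $dt/t$.

Put $\sigma=1/(4B^2)$ and $J_B=[\sigma/e,1]$. The logarithmic measure of $J_B$ is $\Lambda=1+\log(4B^2)$.

**Lemma 8.** *Let $g$ be a real polynomial of degree at most $B$, and let $H>0$. If $\{t\in J_B:|g(t)|>H\}$ has logarithmic measure at most $1$, then*

$$|g(z)-g(0)|\le66B^2H|z|\qquad\text{for }|z|\le\sigma/e.$$

*Proof.* Let $E=\{t\in J_B:|g(t)|\le H\}$ and $\psi(t)=\int_{E\cap[t,1]}ds/s$. The function $\psi$ is continuous and nonincreasing, and it is constant on the gaps of the closed set $E$. Also $\psi(1)=0$ and $\psi(\sigma/e)\ge\log(1/\sigma)$. So $\psi$ takes every value in $[0,\log(1/\sigma)]$ on $E$.

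Let $y_0<\dots<y_B$ be the extremal points of the Chebyshev polynomial $T_B$ rescaled to $[\sigma,1]$. Choose $t_j\in E$ with $\psi(t_j)=\log(1/y_j)$.

For $j<l$ we have $\log(t_l/t_j)\ge\psi(t_j)-\psi(t_l)=\log(y_l/y_j)$. Hence

$$|1-t_l/t_j|\ge|1-y_l/y_j|\qquad\text{for all }j\ne l.$$

Moreover, $\log(1/t_j)\le\psi(t_j)+1$, so $t_j\ge y_j/e$.

For complex $z$ with $|z|\le\sigma/e$, Lagrange interpolation at the points $t_j$ now gives

$$|g(z)|\le H\sum_l\prod_{j\ne l}\frac{|1-z/t_j|}{|1-t_l/t_j|}\le H\sum_l\prod_{j\ne l}\frac{1+\sigma/y_j}{|1-y_l/y_j|}=H\,T_B\Big(\frac{1+3\sigma}{1-\sigma}\Big).$$

The equality is the Lagrange formula for the rescaled $T_B$ at the point $-\sigma$, where all terms have the same sign.

The argument of $T_B$ is at most $1+4/(3B^2)$, and $T_B(1+v)\le\cosh(B\sqrt{2v})$ for $v\ge0$. So $|g|\le H\cosh\sqrt{8/3}<3H$ on the disc. The Schwarz lemma applied to $g-g(0)$ gives

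$$|g(z)-g(0)|\le6H\,e|z|/\sigma\le66B^2H|z|.\qquad∎$$

### C.2 The Hard Class

We may assume $B^2\le e^\beta$, since otherwise the claimed bound is negative. Then $\Lambda\le2\beta$. Set

$$M=\lceil32\beta^4r\rceil,\qquad k=\lfloor M/\beta\rfloor,\qquad\rho=\frac1{600\beta^3B^2}.$$

Then $M+1\le\min(n,d)$, $k\ge M/(2\beta)$, and $\rho\le\sigma/e$.

Split the anchors into $M$ groups, each of size at most $2n/M$. Let $e_0,\dots,e_M$ be orthonormal. Index the negatives by a uniform pair $(c,z)\in[M]\times[0,1]$. For $x\in[0,1]^M$, define the encoder $h_x$ as follows:

- anchors in group $c$, and their positives, map to $e_c$;
- the negative $(c,z)$ maps to $e_c$ if $z<x_c$, and to $e_0$ otherwise.

An anchor in group $c$ has score $e^\beta$ with a random negative with probability $x_c/M$, and score $1$ otherwise. Writing $c(i)$ for the group of anchor $i$,

$$\mathcal L(h_x)+\beta=\frac1n\sum_i\log\Big(1+(e^\beta-1)\frac{x_{c(i)}}M\Big),\tag{10}$$

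and each summand lies in $[0,\beta]$. For the same reason, every objective (2) takes the form

$$\Phi(h_x)=\sum_{c=1}^Mf_c(x_c),\qquad\deg f_c\le B.\tag{11}$$

Let $\mathcal D$ be the compact set of vectors $x\in[0,1]^M$ with at most $k$ coordinates below $\rho$. These index the mediocre encoders.

The good encoder is $h_X$, where $X$ has independent coordinates. Each $X_c$ equals $0$ with probability $1-1/\beta$, and otherwise has density $1/(\Lambda t)$ on $J_B$. The class is

$$\mathcal H_X=\{h_x:x\in\mathcal D\}\cup\{h_X\}.$$

### C.3 One Call Rarely Finds the Good Encoder

**Lemma 9.** *For every fixed $B$-decomposable $\Phi$,*

$$\Pr\Big[\Phi(h_X)<\min_{x\in\mathcal D}\Phi(h_x)\Big]\le e^{-\beta r}.$$

*Proof.* In the notation of (11), let

$$m_c=\min_{[\rho,1]}f_c,\qquad D_c=(m_c-f_c(0))_+.$$

Let $S$ consist of $k$ indices with the largest $D_c$, and put $D_*=\min_{c\in S}D_c$. There is $y\in\mathcal D$ with $f_c(y_c)=m_c-D_c$ for $c\in S$ and $f_c(y_c)=m_c$ for $c\notin S$.

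Since $X_c\in\{0\}\cup[\rho,1]$, we always have

$$f_c(X_c)-f_c(y_c)\ge\begin{cases}0,&c\in S,\\-D_*,&c\notin S.\end{cases}\tag{12}$$

If $D_*=0$, it follows that $\Phi(h_X)\ge\Phi(h_y)$, and we are done.

Otherwise set $H=8\beta^3D_*$. Fix $c\in S$ and let $g=f_c-m_c$. Then $g\ge0$ on $J_B$, and

$$g(\rho)-g(0)\ge D_*>66B^2H\rho.$$

By Lemma 8, $g>H$ on a subset of $J_B$ of logarithmic measure more than $1$. Call $c$ a *hit* if $X_c$ lies in this subset.

Hits are independent, and each has probability at least $1/(\beta\Lambda)\ge1/(2\beta^2)$. Their expected number is at least $M/(4\beta^3)$. By Chernoff's bound, there are at least $M/(8\beta^3)$ hits, except with probability $e^{-M/(32\beta^3)}\le e^{-\beta r}$.

Each hit has $f_c(X_c)-f_c(y_c)>H$. With that many hits, (12) gives

$$\Phi(h_X)-\Phi(h_y)\ge\frac{M}{8\beta^3}H-MD_*=0.\qquad∎$$

### C.4 Adaptive Calls

For each $\Phi$, fix a minimizer over $\mathcal D$. The solver for $\mathcal H_X$ returns it unless $h_X$ is strictly better.

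Fix the reduction's random seed, and run it on the class indexed by $\mathcal D$ alone. This produces at most $2^r$ objectives, none of which depends on $X$. By Lemma 9, the probability that $h_X$ is strictly better for one of them is at most $(2e^{-\beta})^r\le1/\beta$. Outside this event the run on $\mathcal H_X$ is identical, so its output is indexed by $\mathcal D$.

Let $G=\log(1+(e^\beta-1)\rho/M)\le\beta$. For $x\in\mathcal D$, at most a $2/\beta$ fraction of the anchors lie in groups with $x_c<\rho$. So (10) gives $\mathcal L(h_x)+\beta\ge(1-2/\beta)G$. It also gives $\mathcal L(h_X)+\beta\ge0$ and $\mathbb E[\mathcal L(h_X)+\beta]\le1$.

Averaging over $X$ and the seed,

$$\mathbb E\big[\mathcal L(\hat h)-\mathcal L(h_X)\big]\ge(1-1/\beta)(1-2/\beta)G-1\ge G-4.$$

Some value of $X$ therefore has expected excess at least $G-4$. Finally, $M\le33\beta^4r$ gives

$$G\ge\beta-\log(M/\rho)\ge\beta-\log(B^2r)-7\log\beta-10.\qquad∎$$

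## D Proof of Theorem 4

We use the following result on Reed–Solomon codes concatenated with Hadamard codes [23]. For a prime $p$ and $\varepsilon>0$, there is a code $\mathrm{Enc}:\{0,1\}^m\to\mathbb F_p^M$ with $p\le M\le\mathrm{poly}(m,p,1/\varepsilon)$. In time $\mathrm{poly}(m,p,1/\varepsilon)$ one can encode, and one can list all messages whose codewords agree with a given word in at least $(1/p+\varepsilon)M$ positions.

**The class.** Let $\Gamma=4B^2$, choose a prime $p\in[\beta\Gamma,2\beta\Gamma]$, and put $\varepsilon=1/(2\beta p^2)$. Use the encoders $h_x$ of Appendix C.2 with $n=M$ and $d=M+1$, so (10) and (11) still hold. Now set

$$k=\lfloor M/\beta\rfloor,\qquad\rho=\frac1{\Gamma M},\qquad V=\{\rho\}\cup\{j/\Gamma:1\le j\le\Gamma\}.$$

Let $\mathcal D$ consist of the vectors in $(V\cup\{0\})^M$ with at most $k$ zeros.

Turn a codeword into a vector by sending each symbol $j\in\{1,\dots,\Gamma\}$ to $j/\Gamma$, and every other symbol to $0$. The class $\mathcal H_F$ is indexed by $\mathcal D$ together with the vectors of all satisfying assignments of $F$.

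**Decomposable losses are easy.** Define $m_c=\min_Vf_c$, and then $D_c$, $S$, $D_*$ and $y$ as in Lemma 9. The vector $y$ minimizes (11) over $\mathcal D$, and it can be computed in polynomial time. The inequalities (12) hold with any vector of the class in place of $X$. If $D_*=0$, then $y$ is optimal.

Suppose $D_*>0$. For $c\in S$ let $g=f_c-m_c$, which is nonnegative on $V$. Markov's inequality states that $\|g'\|\le2B^2\|g\|$ in the supremum norm on $[0,1]$ [17]. Every point of $[0,1]$ is within $1/\Gamma$ of some $j/\Gamma$ with $1\le j\le\Gamma$, so $\|g\|\le2\max_jg(j/\Gamma)$. Therefore

$$D_*\le g(\rho)-g(0)\le4B^2\rho\max_jg(j/\Gamma).$$

So we can find a symbol $z_c\in\{1,\dots,\Gamma\}$ with $g(z_c/\Gamma)\ge MD_*$. By (12), a codeword whose vector beats $y$ must differ from $z_c$ at every $c\in S$.

For $t\in\mathbb F_p\setminus\{0\}$ and $t'\in\mathbb F_p$, form the word that equals $z_c+t$ on $S$ and $t'$ elsewhere. By averaging, such a codeword agrees with one of these words in at least

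$$\frac k{p-1}+\frac{M-k}p\ge\Big(\frac1p+\varepsilon\Big)M$$

positions. List-decode all of these fewer than $p^2$ words, keep the messages that satisfy $F$, and compare their vectors with $y$. This finds an exact minimizer in polynomial time.

**The contrastive loss is hard.** First list-decode the $p$ constant words and test the resulting messages. If one satisfies $F$, we are done.

Otherwise, the codeword of any satisfying assignment uses each symbol with frequency at most $2/p$. At most a $2\Gamma/p\le2/\beta$ fraction of its vector is then nonzero, so (10) gives $\mathcal L+\beta\le2$. On $\mathcal D$, (10) gives

$$\mathcal L+\beta\ge\beta-\log(\Gamma M^2)-1.$$

If $F$ is satisfiable, every encoder indexed by $\mathcal D$ thus has excess at least $\beta-\log(\Gamma M^2)-3$. This exceeds $\beta-C\log(mB\beta)$ for a suitable $C$. Hence an encoder with the stated accuracy lies outside $\mathcal D$ exactly when $F$ is satisfiable. ∎

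## E Proof of Theorem 5

Let $\ell_i(h)=\log Z_i-\beta\langle a_i,a_i^+\rangle\in[-2\beta,2\beta]$, and let $\bar\ell_j(h)$ be its average over $i\in T_j$. The negatives in (6) are independent, so

$$\Psi(h)=\frac1n\sum_je^{k\bar\ell_j(h)}.$$

Every anchor lies in exactly $k$ windows, so the $\bar\ell_j(h)$ average to $\mathcal L(h)$. By Jensen's inequality, $\Psi(h)\ge e^{k\mathcal L(h)}$ for all encoders and all orders. For any fixed $h\in\mathcal H$, it follows that

$$\mathcal L(\hat h)\le\frac1k\log\Psi(\hat h)\le\frac1k\log\Psi(h)\le\max_j\bar\ell_j(h).$$

Each window is a uniformly random subset of size $k$. Hoeffding's inequality for sampling without replacement [24] gives, for all real $t$,

$$\mathbb E\exp\big(t(\bar\ell_j(h)-\mathcal L(h))\big)\le\exp(2\beta^2t^2/k).$$

The maximal inequality for $n$ sub-Gaussian variables then yields

$$\mathbb E\max_j\bar\ell_j(h)\le\mathcal L(h)+\beta\sqrt{8\log n/k}.$$

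Taking the infimum over $h\in\mathcal H$ completes the proof. ∎
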